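# Classifying Layer-wise Spectral Bias in Deep Neural Networks: Five Families of Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

The Neural Tangent Kernel of a deep network is a sum of one kernel per layer. On the sphere, the eigenvalues of these kernels measure how much each layer contributes to learning a given frequency. For two-layer networks, Dandi and Jacot showed that the first layer is more biased towards high frequencies than the second. We determine how far this effect can be pushed at any depth, over all activation functions. Suppose that at frequency $k$, layer $\ell$ outweighs the output layer by a factor $k^{\alpha_\ell+o(1)}$. We prove that the vector $(\alpha_\ell)$ must belong to one of five explicit one-parameter families, and we construct a smooth activation for every member of every family. In particular, with $L$ hidden layers, every layer can outweigh the next by $k^{2/L+o(1)}$, and this exponent is optimal. We also give a bounded sigmoid whose exponents are $1,\frac12,\frac14,\dots$

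## 1 Introduction

A common picture of deep networks assigns fine detail to the early layers and smooth, global properties to the late ones. Dandi and Jacot (2022) gave this picture a precise meaning. They split the Neural Tangent Kernel (NTK) by layer and compared the eigenvalues of the pieces on spherical harmonics of increasing degree. For two layers they proved that the ratio tends to infinity. For deeper networks they gave experiments, and they identified products and compositions of power series as the obstacle to a proof.

The strongest form of the picture is a hierarchy in which every layer is polynomially faster than the next at high frequencies. Since the activation function has infinitely many free coefficients, one might hope to obtain such a hierarchy, and even to prescribe the gap between each pair of layers.

We show that the first hope is justified and the second is not. Full hierarchies exist, and the largest possible total gap can be shared equally among the layers. However, the gaps obey a rigid law because all layers use the same activation. At any depth, the exponents of the first two layers determine all the others, up to a choice between two sequences. For three-layer networks, the attainable pairs of exponents form the boundary of a quadrilateral, and no interior point is attainable.

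The impossibility half of the result assumes only that the exponents exist. It needs no regularity of the Hermite coefficients, and no smoothness beyond what makes the NTK finite.

## 2 Setup and Notation

Inputs are uniform on $\mathbb S^{d-1}$, with $d\ge2$. The network is fully connected, has no biases, and has $L\ge2$ hidden layers. Its weight layers are numbered $0,\dots,L$.

Let $h_n$ be the orthonormal Hermite polynomials. An *activation* is a non-polynomial function $\sigma=\sum_n a_nh_n$ with

$$\sum_n a_n^2=1,\qquad m:=\sum_n na_n^2<\infty .$$

The first condition is the usual unit-variance normalization. The second says that $\sigma'$ is square integrable under the Gaussian measure.

Constants $c,C$ may depend on $d$, $L$ and $\sigma$, and $\asymp$ means equality up to such constants. We write $[x^s]A$ for a coefficient of a power series, and $A\preceq B$ for coefficientwise inequality.

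## 3 Preliminaries: Neural Tangent Kernel

Put $p_n=a_n^2$. The dual activation (Daniely et al., 2016) is $\phi(u)=\sum_np_nu^n$. Let $R\in[1,\infty]$ be its radius of convergence and $\phi_j$ its $j$-th iterate. At infinite width, the recursion of Jacot et al. (2018) gives the contribution of layer $\ell$ to the NTK as

$$\kappa^{(\ell)}(u)=\phi_\ell(u)\prod_{j=\ell}^{L-1}\phi'(\phi_j(u)),\qquad u=\langle \mathbf x,\mathbf x'\rangle. \tag{1}$$

Let $\lambda_k^{(\ell)}$ be its eigenvalue on spherical harmonics of degree $k$. If layer $\ell$ alone is trained on the population squared loss, the degree-$k$ part of the residual decays at rate $\lambda_k^{(\ell)}$. If all layers are trained, they share the decrease of this part of the loss in proportion to these eigenvalues.

We say that $\sigma$ has **profile** $(\alpha_0,\dots,\alpha_{L-1})\in\mathbb R^L$ if

$$\lambda_k^{(\ell)}/\lambda_k^{(L)}=k^{\alpha_\ell+o(1)}\qquad(0\le \ell<L).$$

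We set $\alpha_L=0$. Statements about large $k$ always refer to the degrees with $\lambda_k^{(L)}>0$, so even and odd activations are included.

## 4 Related Work

The layer-wise question is due to Dandi and Jacot (2022). For deep ReLU networks, Bietti and Bach (2021) found the eigenvalue decay $k^{-d}$ for the full NTK and $k^{-d-2}$ for the output layer. Holzmüller and Schölpple (2026) extended this analysis to activations whose only non-smoothness is at zero. Murray et al. (2023) derived the power series of the deep NTK for general activations, and Simon et al. (2022) designed activations that realize a prescribed kernel with one hidden layer. These later works concern the full kernel or the output layer. We know of no earlier description of the possible joint behaviour of all layers.

Liang and Tran-Bach (2022) identified compositional kernels with Galton–Watson processes, and we use their correspondence throughout. Denisov, Korshunov and Wachtel (2013) studied which generation causes a large population in supercritical processes with regular heavy tails. We use one of their theorems and their truncation argument. The explicitly iterable functions in our examples appear in Sagitov and Lindo (2016).

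To handle arbitrary coefficients, we work along carefully chosen subsequences. This idea comes from the study of convolution tails by Rudin (1973) and Denisov, Foss and Korshunov (2008), and from Borel's growth lemma and Pólya peaks (see Hayman, 1964). Lemma 3 below is in the spirit of Bender (1975).

## 5 Analysis

### 5.1 Ratios of Eigenvalues as Generation Sizes

Let $Z_0=1,Z_1,\dots$ be the Galton–Watson process whose offspring variable $X$ has law $(p_n)$. Conditioning on $Z_{L-\ell}$ shows that

$$\kappa^{(\ell)}(u)=\phi_\ell(u)\,\phi_{L-\ell}'(\phi_\ell(u))=\mathbb E\big[Z_{L-\ell}\,u^{Z_L}\big]. \tag{2}$$

Let $P_k$ be the Gegenbauer polynomial with $P_k(1)=1$, and let $N_k$ be the dimension of the space of degree-$k$ harmonics. We have $u^n=\sum_kN_kw_k(n)P_k(u)$, where (Azevedo and Menegatto, 2015)

$$w_k(n)=\frac{\Gamma(d/2)\,n!}{2^n\,\big(\frac{n-k}2\big)!\;\Gamma\big(\frac{n+k+d}2\big)}\quad\text{if } n-k\in\{0,2,4,\dots\}, \tag{3}$$

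and $w_k(n)=0$ otherwise. Therefore

$$\lambda_k^{(\ell)}=\mathbb E\big[Z_{L-\ell}\,w_k(Z_L)\big]. \tag{4}$$

The ratio $\lambda_k^{(\ell)}/\lambda_k^{(L)}$ is thus the mean size of generation $L-\ell$ when trees are weighted by $w_k(Z_L)$. For $k\ge1$, the eigenvalues of all layers vanish together, and $\lambda_k^{(\ell)}\ge\lambda_k^{(L)}$. In particular, $\alpha_\ell\ge0$.

We will also evaluate the kernels outside $[-1,1]$. The zeros of $P_k$ lie in $(-1,1)$. Hence, writing $(k)_s$ for the falling factorial,

$$\frac{(k)_s}{(u+1)^s}\le\frac{P_k^{(s)}(u)}{P_k(u)}\le\frac{(k)_s}{(u-1)^s}\qquad(u>1). \tag{5}$$

By Tonelli's theorem, the expansion

$$\kappa^{(\ell)}(u)=\sum_kN_k\lambda_k^{(\ell)}P_k(u) \tag{6}$$

and its termwise derivatives hold for all $u\ge1$, with values in $[0,\infty]$.

### 5.2 The First Layer against the Last

Put $r_k=\lambda_k^{(0)}/\lambda_k^{(L)}$. Since $w_k(n)=0$ for $n<k$, equation (4) gives $r_k\ge k$. By (3), $(n-k)w_k(n)=(n+k+d)w_{k+2}(n)$. Taking expectations at $n=Z_L$ gives

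$$\frac{\lambda^{(0)}_{k+2}}{\lambda^{(0)}_k}=\frac{1-k/r_k}{1+(k+d)/r_{k+2}}. \tag{7}$$

If $r_k\ge k^{2+\varepsilon}$ for all large $k$, the product of these ratios converges to a positive number. This is impossible, because $\sum_kN_k\lambda_k^{(0)}=m^L<\infty$.

If $R>1$, then $\kappa^{(0)}(u)<\infty$ for some $u>1$. Since (5) implies $P_k(u)\ge((u+1)/2)^k$, the eigenvalues decay exponentially. By (7), $r_k/k$ then cannot tend to infinity. We have proved the following lemma.

**Lemma 1.** *Every activation satisfies $r_k\ge k$. For every $\varepsilon>0$, it satisfies $r_k<k^{2+\varepsilon}$ infinitely often. If it has a profile, then $1\le\alpha_0\le2$, and $\alpha_0=1$ whenever $R>1$.*

The bound $r_k\ge k$ is the argument of Dandi and Jacot. They state it with $k^2$, but their computation combines the recurrence for monic Hermite polynomials with the orthonormality of the normalized ones. With a single normalization, the ratio of the $n$-th power series coefficients is $n$, as in Murray et al. (2023). The example $\phi=u/(2-u)$ below has $r_k\asymp k$, also when $L=1$.

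### 5.3 The Possible Profiles

Lemma 1 leaves room for an $L$-dimensional set of profiles. Our main result is that the set is one-dimensional.

**Theorem 1.** *Let $d\ge2$ and $L\ge2$. A vector $(\alpha_0,\dots,\alpha_{L-1})$ is the profile of an activation if and only if it belongs to one of the following families.*

| Family | Exponents for $0\le\ell<L$ | Range |
|---|---|---|
| (a) flat | $\alpha_\ell=\alpha$ | $1\le\alpha\le2$ |
| (b) first layer only | $(\alpha,0,\dots,0)$ | $1\le\alpha\le2$ |
| (c) arithmetic | $\alpha_\ell=\max(2-\theta\ell,\,0)$ | $0<\theta<2$ |
| (d) geometric | $\alpha_\ell=\gamma^\ell$ | $0<\gamma<1$ |
| (e) reverse geometric | $\alpha_\ell=\dfrac{q^\ell+\dots+q^{L-1}}{1+q+\dots+q^{L-1}}$ | $q\ge1$ |

*Each of these profiles is attained by a $C^\infty$ activation.*

The full proof is in the Supplementary Material. For necessity, a profile compares eigenvalues at every degree, so we may sum the comparison against any nonnegative weights. We choose weights that turn the sums into values or Taylor coefficients of (1), at points where the compositions can be estimated. The choice depends on the behaviour of $\phi$ at $R$. Derivatives at $R$ are taken from the left.

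| Case | Condition | Possible families |
|---|---|---|
| 1 | $R=\infty$ | (a), (e) |
| 2 | $R<\phi(R)\le\infty$ | (a) |
| 3 | $\phi(R)<R<\infty$ | (b) |
| 4 | $\phi(R)=R$ and $\phi'(R)=\infty$ | (a), (b), (d) |
| 5 | $\phi(R)=R$, $\phi'(R)<\infty$, some higher derivative infinite | (a) |
| 6 | $\phi(R)=R$, all derivatives finite, $\phi'(R)\ge1$ | (a) |
| 7 | $\phi(R)=R$, all derivatives finite, $\phi'(R)<1$ | (a), (b), (c) |

Since $\phi(1)=1$ and $m<\infty$, Cases 2–4 have $R>1$. By convexity, Case 7 has $R=1$.

### 5.4 How Far the Layers Can Be Separated

Taking $\theta=2/L$ in family (c), and using Lemma 1 for the converse, gives the optimal uniform separation.

**Corollary 1.** *There is an activation with $\lambda_k^{(\ell)}/\lambda_k^{(\ell+1)}=k^{2/L+o(1)}$ for every $0\le\ell<L$. For $\varepsilon>0$, no activation, with or without a profile, makes all these ratios at least $k^{2/L+\varepsilon}$ for all large $k$.*

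If $m\ge1$, strict convexity gives $\phi(u)>u$ for $u>1$, which excludes Cases 3, 4 and 7. The remaining statements below can be read from Theorem 1.

**Corollary 2.**

1. *Every profile is nonincreasing.*
2. *The pair $(\alpha_0,\alpha_1)$ ranges over exactly the boundary of the quadrilateral with vertices $(1,0),(2,0),(2,2),(1,1)$. Each pair belongs to at most two profiles.*
3. *If $m\ge1$, and in particular if $\sigma$ has Gaussian mean zero, only families (a) and (e) can occur.*

Thus the ordering of layers suggested by Dandi and Jacot holds at every depth, weakly and at the level of exponents. Most ordered vectors are nevertheless impossible. Examples are $(\frac32,1)$, $(2,2,0)$ and $(2,1,\frac12)$.

## 6 Examples

Every law $(p_n)$ with infinite support and finite mean comes from the activation $\sum_n\sqrt{p_n}\,h_n$. The following laws realize all the profiles, with $\beta=2/\alpha-1$. They have all moments finite, so the activations are $C^\infty$.

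| Profile | Construction |
|---|---|
| (a), $\alpha=1$ | $\phi=u/(2-u)$ |
| (a), $1<\alpha<2$ | $\Pr[X>n]=e^{-n^\beta}$ for $n\ge0$ |
| (b), $\alpha=1$ | $\phi=(3-\sqrt{2-u})/2$ |
| (b), $1<\alpha<2$ | $p_n=\eta e^{-n^\beta}$ for $n\ge1$, with $\eta$ small |
| (c), and (a), (b) with $\alpha=2$ | $\Pr[X\ge n]=e^{-\log^2n}$ for large $n$, mean $e^{-\theta/4}$, $0\le\theta\le2$ |
| (d) | $\phi=2-(2-u)^\gamma$ |
| (e), $q>1$ | $p_0=0$, $p_n\propto\exp(-n^{q/(q-1)})$ |
| (e), $q=1$ | $p_0=0$, $p_n\propto\exp(-e^n)$ |

A full hierarchy does not require an exotic activation. A sigmoid can be shifted and scaled so that the singularity of its dual is a fixed point, which places it in Case 4.

**Theorem 2.** *For $\sigma(x)=\big(1+\sqrt3\,\operatorname{erf}(x/\sqrt2)\big)/\sqrt2$ and all $d,L\ge2$,*

$$\lambda_k^{(\ell)}/\lambda_k^{(L)}\asymp k^{2^{-\ell}}\qquad(0\le\ell<L).$$

## 7 Future Work and Limitations

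Our results concern infinite width at initialization, with $d$ and $L$ fixed as $k\to\infty$. They do not say at which frequency the exponents become visible, and they do not describe feature learning. Theorem 1 assumes that the exponents exist, and we do not classify oscillating ratios. The activations in the table of Section 6 are smooth, but we have not shown that they can be chosen Lipschitz. It would be interesting to know which profiles survive that restriction, and whether a similar rigidity holds for convolutional networks.

# Supplementary Material

## A Full Proof of Theorem 1: Necessity

Assume that $\sigma$ has a profile. For all $\varepsilon>0$, $k\ge1$ and $0\le i,j\le L$,

$$c_\varepsilon k^{\alpha_i-\alpha_j-\varepsilon}\lambda_k^{(j)}\le\lambda_k^{(i)}\le C_\varepsilon k^{\alpha_i-\alpha_j+\varepsilon}\lambda_k^{(j)}. \tag{8}$$

Lemma 1 supplies the range of $\alpha_0$ in every case.

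A *record* of a sequence is an index whose term is at least as large as all earlier terms. A nonnegative unbounded sequence tends to infinity along its records. We will use the series $U(y)=\sum_{j\ge1}y^j/j^2$, which satisfies $U^2\preceq16U$ and $y^rU\preceq(r+1)^2U$.

### A.1 Testing a Profile against Taylor Coefficients

Let $v\ge1$ be a fixed point of $\phi$ at which all derivatives are finite. We take $v=1$ except in Case 6. The formal Taylor series

$$F(x)=\phi(v+x)-v=\sum_{s\ge1}f_sx^s$$

has positive coefficients and radius $R-v$. Write $F_j$ for its iterates. By (1) and (6), the Taylor coefficients $K_s^{(\ell)}$ of $\kappa^{(\ell)}$ at $v$ satisfy

$$K_s^{(\ell)}=[x^s]\,(v+F_\ell)\prod_{j=\ell}^{L-1}F'(F_j)=\sum_{k\ge s}N_k\lambda_k^{(\ell)}W_s(k), \tag{9}$$

where $W_s(k)=P_k^{(s)}(v)/s!\ge0$. For $v=1$, the Gegenbauer differential equation gives

$$\frac{W_{s+1}(k)}{W_s(k)}=\frac{(k-s)(k+s+d-2)}{(s+1)(2s+d-1)}\le k^2\qquad(k\ge s). \tag{10}$$

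For $v=1$ and $s\ge1$, discarding terms in (9) gives

$$K_s^{(\ell)}\ge K_s^{(L)}\ge cf_s,\qquad K_s^{(\ell)}\ge c\,m^{\ell s}f_{s+1}\quad(\ell<L). \tag{11}$$

**Lemma 2.** *If $\alpha_i>\alpha_j$, there is $\delta>0$ such that $K_s^{(i)}/K_s^{(j)}\ge s^\delta$ for all large $s$. When $v=1$, this ratio is also at least $(K_s^{(j)})^{\delta/s}$.*

*Proof.* The first claim follows from (8), because (9) involves only $k\ge s$. For the second, put

$$M=\max\Big\{s,\ \big(K_s^{(j)}/(2\kappa^{(j)}(1))\big)^{1/(2s)}\Big\}.$$

By (10), $W_s(k)\le k^{2s}$. Hence the degrees $k<M$ supply at most half of $K_s^{(j)}$. Applying (8) to the other degrees gives a ratio of at least $cM^{(\alpha_i-\alpha_j)/2}$, which suffices for small $\delta$. ∎

### A.2 Case 1: $R=\infty$

Put $G(x)=\log\phi(e^x)$, with iterates $G_j$, and put $\nu=G_L'$. The function $G$ is convex, and $G'\to\infty$ because $\phi$ is not a polynomial. We work on a half-line where $e^x\ge2$, $G'\ge1$ and $G(x)\ge x$. By (1),

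$$\frac{\kappa^{(\ell)}(e^x)}{\kappa^{(L)}(e^x)}=\prod_{j=\ell}^{L-1}G'(G_j(x))\in[1,\nu(x)]. \tag{12}$$

Let $\mathbb E_x$ average over $k$ with weights proportional to $N_k\lambda_k^{(L)}P_k(e^x)$. Differentiating (6) and using (5), we get

$$\mathbb E_xk\asymp\nu,\qquad\mathbb E_xk^2\le C(\nu^2+\nu').$$

The set $B=\{\nu'>\nu^2\}$ has measure at most $\int\nu'/\nu^2<\infty$. Outside $B$, the Paley–Zygmund inequality gives $\mathbb E_xk^a\ge c_a\nu^a$ for $a>0$. Jensen's inequality gives the matching upper bound for $0<a\le2$.

The lower bound, together with (8) and (12), shows that $\alpha_\ell\le1$. The two bounds then show that (12) equals $\nu^{\alpha_\ell+o(1)}$ outside $B$. The term $k=0$ is negligible, and when $\alpha_\ell=0$ the lower bound is already in (12). With $\delta_\ell=\alpha_\ell-\alpha_{\ell+1}$, this says

$$\log G'(G_\ell(x))=(\delta_\ell+o(1))\log\nu(x)\qquad(x\notin B,\ 0\le\ell<L). \tag{13}$$

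Since $G'\ge1$, the set $G^{-1}(B)$ also has finite measure. Choose $x\to\infty$ with $x,G(x)\notin B$ and $\log\nu(x)/\log\nu(G(x))\to r\in[0,1]$. Applying (13) at $(x,\ell+1)$ and at $(G(x),\ell)$ gives $\delta_\ell=r\delta_{\ell+1}$ for $\ell\le L-2$.

The gaps sum to $\alpha_0=1$. The profile is therefore flat if $r=0$, and lies in (e) with $q=1/r$ otherwise.

### A.3 Case 2: $\phi(R)>R$

Define $R=R_0>R_1>\dots>1$ by $\phi(R_{j+1})=R_j$. For $\ell<L$, factor $\kappa^{(\ell)}=AB_\ell$ with $A=\phi'\circ\phi_{L-1}$. Both factors have nonnegative coefficients. The series $A$ has radius $R_{L-1}$, and $B_\ell$ converges below $R_{L-2}$.

Fix $t$ with $R_{L-1}<1+t<R_{L-2}$, and let $A_s$ be the Taylor coefficients of $A$ at $1$. The sequence $A_st^s$ is unbounded. At each of its records,

$$B_\ell(1)A_s\le K_s^{(\ell)}\le B_\ell(1+t)A_s\qquad(\ell<L).$$

By Lemma 2, the profile is flat.

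### A.4 Case 3: $\phi(R)<R$

Put $\rho=R-1$, and fix $\rho'\in(F(\rho),\rho)$ and $\varepsilon>0$. We claim that there are pairs $(s,t)$, with $s$ arbitrarily large, such that

$$\sum_{j<s}f_jt^j\le\rho',\qquad j^{1+\varepsilon}f_jt^j\le s^{1+\varepsilon}f_st^s\quad(j\le s). \tag{14}$$

If $j^{1+\varepsilon}f_j\rho^j$ is unbounded, take $t=\rho$ and its records. Otherwise, let $B$ exceed its supremum. For $t>\rho$, let $s$ be the first index with $s^{1+\varepsilon}f_st^s\ge B$. As $t\downarrow\rho$, we have $s\to\infty$. The sum in (14) tends to $F(\rho)$ by dominated convergence, since its terms are at most $Bj^{-1-\varepsilon}$. This proves the claim.

For $\ell\ge1$, the series in (9) has the form $\Psi(F)$. Here $\Psi$ has nonnegative coefficients and converges on $[0,\rho)$, because $F$ maps this interval into itself. By (14),

$$sK_s^{(\ell)}=\sum_{j=1}^sjf_j\,[x^{s-j}]\Psi'(F)\le s^{1+\varepsilon}f_s\sum_{i<s}t^i[x^i]\Psi'(F)\le s^{1+\varepsilon}f_s\Psi'(\rho').$$

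By (11), $K_s^{(\ell)}\le Cs^\varepsilon K_s^{(L)}$ infinitely often. Since $\varepsilon$ is arbitrary, Lemma 2 gives $\alpha_\ell=0$.

### A.5 Case 4: $\phi(R)=R$ and $\phi'(R)=\infty$

Put $g(t)=-\log(\phi(Re^{-t})/R)$, with iterates $g_j$. These functions are increasing and concave and vanish at $0$, and $g'(0+)=\infty$. By (1),

$$D_{ij}(t):=\frac{\kappa^{(i)}(Re^{-t})}{\kappa^{(j)}(Re^{-t})}=\prod_{\ell=i}^{j-1}g'(g_\ell(t)).$$

We first show that for $i<j<L$,

$$\alpha_i-\alpha_j=\limsup_{t\downarrow0}\frac{\log D_{ij}(t)}{\log(1/t)}\ge0. \tag{15}$$

Since $D_{ij}\to\infty$, (6) and (8) rule out $\alpha_i<\alpha_j$. By (5), for small $t$,

$$e^{-Ckt}\le P_k(Re^{-t})/P_k(R)\le e^{-kt/2}.$$

Because $\kappa^{(L)}(R)=R$ is finite, (8) shows that $N_k\lambda_k^{(i)}P_k(R)$ grows at most polynomially. The degrees $k>t^{-1-\varepsilon}$ therefore contribute $o(1)$ to $\kappa^{(i)}(Re^{-t})$. Applying (8) to the other degrees shows that the limsup is at most $\alpha_i-\alpha_j$.

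For the reverse inequality, we may assume $\alpha_i>\alpha_j$. The sums $B_r=\sum_{k<2^r}N_k\lambda_k^{(j)}P_k(R)$ tend to $\kappa^{(j)}(R)=\infty$. Hence $B_{r+1}\ge(1+r^{-2})B_r$ infinitely often. For such $r$ and $t=2^{-r}$, the degrees $k\ge1/t$ carry a fraction at least $c/r^2$ of $\kappa^{(j)}(Re^{-t})$. Applying (8) to them completes the proof of (15).

Now $\alpha_0=1$. Put $\gamma=\alpha_1\in[0,1]$. If $\gamma=0$, then (15) and $\alpha_\ell\ge0$ give family (b).

Suppose $\gamma>0$. By (15), $g'(t)\le t^{\gamma-1-o(1)}$. Integrating and iterating gives $g_\ell(t)\le t^{\gamma^\ell-o(1)}$. By concavity, $D_{0\ell}=g_\ell'\le g_\ell/t$, so $\alpha_\ell\ge\gamma^\ell$. If $\gamma=1$, the profile is thus flat.

If $\gamma<1$, choose $t$ so that $g_\ell(t)$ runs along a sequence attaining the limsup for $D_{01}$. Then

$$D_{\ell,\ell+1}(t)=g_\ell(t)^{\gamma-1+o(1)}\ge t^{-(1-\gamma)\gamma^\ell+o(1)}.$$

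Hence $\alpha_\ell-\alpha_{\ell+1}\ge(1-\gamma)\gamma^\ell$ for $\ell\le L-2$. Summing gives $\alpha_\ell\le\gamma^\ell$, so the profile lies in (d).

### A.6 Case 5: A Higher Derivative Is Infinite

Let $\omega=2$ if $R=1$, and $\omega=1$ otherwise. For fixed $s$, (5) and (10) give

$$1+P_k^{(s)}(R)/P_k(R)\asymp(1+k)^{\omega s}.$$

Under the probability weights $N_kw_k(n)P_k(R)/R^n$, the mean of $P_k^{(s)}(R)/P_k(R)$ is $(n)_sR^{-s}$. Thus the mean of $(1+k)^{\omega a}$ is of order $(1+n)^a$ for every integer $a\ge0$. Log-convexity of moments extends this to all real $a\ge0$.

Let $\widetilde{\mathbb E}$ refer to the offspring law $p_nR^{n-1}$. It has finite mean, and it reweights trees by $R^{Z_L-1}$. For $1\le j\le L$ and $a\ge0$, equation (4) gives

$$\sum_kN_k\lambda_k^{(L-j)}P_k(R)(1+k)^{\omega a}\asymp\widetilde{\mathbb E}\big[Z_j(1+Z_L)^a\big]. \tag{16}$$

If $\widetilde{\mathbb E}X^{1+a}<\infty$, the right side is finite by the inequalities of Minkowski and Hölder. Otherwise it is infinite: given $Z_1=n$, both $Z_j$ and $Z_L$ exceed $cn$ with probability tending to one.

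Some moment of $X$ is infinite under $\widetilde{\mathbb E}$. So the series in (16), viewed as functions of $a\in\mathbb R$, all have the same finite abscissa of convergence. By (8), unequal exponents would give unequal abscissas. The profile is flat.

### A.7 Case 6: All Derivatives Are Finite and $\phi'(R)\ge1$

Take $v=R$. Then $F\succeq x$, so $F_j\preceq F_{j+1}$. Put $A=F'(F_{L-1})=\sum_sA_sx^s$. Since $A\succeq1+2f_2F_{L-1}$, equation (9) gives

$$A_s\le K_s^{(\ell)}\le C[x^s]A^{L+1}\qquad(\ell<L).$$

The series $A\succeq F'$ has radius zero, so $t_s=(s^2A_s)^{1/s}$ is unbounded. At a record $s$, we have $A\preceq A_0+U(t_sx)$ up to degree $s$. Hence $[x^s]A^{L+1}\le Ct_s^s/s^2=CA_s$. By Lemma 2, the profile is flat.

### A.8 Case 7: All Derivatives Are Finite and $\phi'(R)<1$

Here $R=1$, $f_1=m<1$, and $f_s=\mathbb E\binom Xs$.

**Lemma 3.** *There are $C,t_0$ with the following property. Let $t\ge t_0$ and $s\ge3$, and suppose $f_j\le t^{j-2}/j^2$ for $3\le j\le s$. With $D=t^{s-2}/s^2$,*

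$$K_s^{(L)}\le CD,\qquad K_s^{(\ell)}\le CD+Cs\,m^{\ell s}(f_{s+1}+tD)\quad(\ell<L).$$

*Proof.* For $0<a\le m$ and $r\ge1$, the binomial theorem and the two properties of $U$ give

$$(ay+\eta U)^r\preceq(ay)^r+r^3\eta\,(m+16\eta)^{r-1}U. \tag{17}$$

For small $\eta$, the sum of the last terms over $r$ is $\preceq C\eta U$.

Let $\hat F$ be $F$ truncated at degree $s$, and put $G(y)=t\hat F(y/t)$. Then $G\preceq my+(C/t)U$. By (17) and induction, its iterates satisfy $G_i\preceq m^iy+(C/t)U$ for $1\le i\le L$. Therefore

$$[x^j]F_i\le Ct^{j-2}/j^2\quad(2\le j\le s),\qquad[x^{s+1}]F_i\le C(f_{s+1}+tD).$$

The second bound holds because, at degree $s+1$, the series $F_i$ and $\hat F_i$ differ by at most $if_{s+1}$. The first bound proves the claim about $K_s^{(L)}$.

For $\ell<L$, write $(1+x)F_{L-\ell}'(x)=\sum_rg_rx^r$, so that $K_s^{(\ell)}=\sum_{r\le s}g_r[x^s]F_\ell^r$. The term $r=s$ is

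$$g_sm^{\ell s}\le Cs\,m^{\ell s}(f_{s+1}+tD).$$

This is the only term when $\ell=0$. For $\ell\ge1$ and $1\le r<s$, we have $g_r\le Ct^{r-1}$ and $[x^s]F_\ell^r=t^{s-r}[y^s]G_\ell^r$. The monomial in (17) does not contribute at degree $s$. These terms therefore sum to at most $Ct^{s-1}/(ts^2)=CD$. ∎

We also need the inequality

$$(s+1)f_{s+1}/f_s\ge sf_s/f_{s-1}-1. \tag{18}$$

Indeed, $s+(s+1)f_{s+1}/f_s$ is the mean of $X$ under the weight $\binom Xs$. Passing from $s-1$ to $s$ multiplies this weight by an increasing function of $X$, so the mean does not decrease.

For $s\ge3$, put

$$t_s=(s^2f_s)^{1/(s-2)},\qquad\tau_s=\log t_s,\qquad b=\limsup\tau_s/s.$$

Since $F$ has radius zero, $t_s$ is unbounded and $b\in[0,\infty]$.

**Suppose $b=\infty$.** At a record $s$ of $(t_s)$, apply Lemma 3 at order $s-1$ with $t=t_s$. Together with (11), it gives $K_{s-1}^{(\ell)}=f_se^{O(s)}$ for all $\ell<L$. If two of these layers had different exponents, Lemma 2 would give $\tau_s=O(s)$ at records. Every $j$ has a record $s\le j$ with $\tau_j\le\tau_s$, so $b$ would be finite. Hence the profile is flat.

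**Suppose $b=0$.** At large records, $f_s\ge1$ and $t_s=e^{o(s)}$. Moreover, $f_{s+1}\le e^{o(s)}f_s$ there. Indeed, if $f_{s+1}\ge e^{\varepsilon s}f_s$ at infinitely many records, (18) would give $f_{2s}\ge(e^{\varepsilon s}/(2s))^s$, contradicting $b=0$. Lemma 3 with $t=t_s$ now gives $K_s^{(\ell)}\le Cf_s\le C'K_s^{(L)}$ for $\ell\ge1$. By Lemma 2, the profile lies in (b).

**Suppose $0<b<\infty$.** Fix $\varepsilon\in(0,b)$ and take $s_0\to\infty$ with $\tau_{s_0}/s_0\to b$. Let $s$ maximize $\tau_j-bj-\varepsilon|j-s_0|$ over $j\ge3$. Since $\tau_j-bj\le o(j)$, comparison with $j=s_0$ gives $s\sim s_0$ and $\tau_s=bs+o(s)$. By the triangle inequality,

$$\tau_j\le\tau_s+b(j-s)+\varepsilon|j-s|\qquad(j\ge3).$$

Letting $\varepsilon\to0$ slowly, we obtain a sequence $s\to\infty$ with these properties and $\varepsilon=o(1)$.

For a fixed integer $i$, Lemma 3 applies at order $s+i$ with $\log t=\tau_s+bi+\varepsilon|i|$. It gives

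$$\max\{f_{s+i},K_{s+i}^{(L)}\}\le f_s\,e^{2bis+o(s)}. \tag{19}$$

The cases $i=\pm1$, together with (18), show that $f_{s+1}=f_se^{2bs+o(s)}$. Lemma 3 with $t=t_s$, and (11), now yield

$$K_s^{(\ell)}/K_s^{(L)}=\exp\big(s\max\{0,\,2b+\ell\log m\}+o(s)\big)\qquad(\ell<L). \tag{20}$$

We compute the same ratio from the profile. Let $\mathbb E_s$ average over $k\ge s$ with weights proportional to $N_k\lambda_k^{(L)}W_s(k)$. By (10), for fixed $i\ge1$,

$$k^{-2}\le\frac{W_{s-1}(k)}{W_s(k)},\qquad k^{2i}\le(C_is)^{2i}\Big(1+\frac{W_{s+i}(k)}{W_s(k)}\Big).$$

Thus (11) and (19) give $\mathbb E_sk^{2i}\le e^{2bis+o(s)}$ for $i=-1,1,2,\dots$ By monotonicity of power means, $\mathbb E_sk^a=e^{abs+o(s)}$ for every $a\ge-2$. By (8), the ratio in (20) is therefore $e^{\alpha_\ell bs+o(s)}$. Hence

$$\alpha_\ell=\max(2-\theta\ell,0),\qquad\theta=\log(1/m)/b.$$

This is family (c) if $\theta<2$, and family (b) otherwise. Necessity is proved. ∎

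## B Full Proof of Theorem 1: Constructions

For $n\ge k\ge1$ of the same parity, (3) gives

$$\frac{w_k(n+2)}{w_k(n)}=\frac{(n+1)(n+2)}{(n-k+2)(n+k+d)},\qquad w_k(n)\asymp n^{1-d/2}\,2^{-n}\binom n{(n+k)/2}. \tag{21}$$

### B.1 Exponential Tails: Family (d) and the Endpoints $\alpha=1$

**Lemma 4.** *Let $\rho>1$ and $\alpha_L=0$. If $[u^n]\kappa^{(\ell)}\asymp\rho^{-n}n^{\alpha_\ell-a}$ for $0\le\ell\le L$ and large $n$, then $\lambda_k^{(\ell)}/\lambda_k^{(L)}\asymp k^{\alpha_\ell}$.*

*Proof.* For $n>k$, the ratio in (21) is at most $(1-k^2/n^2)^{-1}$. So for a large constant $B$, the terms $\rho^{-n}n^{\alpha_\ell-a}w_k(n)$ decay geometrically beyond $n=Bk$. Each eigenvalue is therefore comparable to its part with $n\asymp k$. ∎

For $\phi=u/(2-u)$, direct iteration gives

$$\kappa^{(\ell)}=\frac{2^{L-\ell}u\,(2^\ell-(2^\ell-1)u)}{(2^L-(2^L-1)u)^2}.$$

The pole is double for $\ell<L$ and simple for $\ell=L$. Lemma 4 gives the profile $(1,\dots,1)$.

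For $\phi=2-(2-u)^\gamma$, we have $\phi_j=2-(2-u)^{\gamma^j}$ and

$$\kappa^{(\ell)}=\gamma^{L-\ell}\big[2(2-u)^{\gamma^L-\gamma^\ell}-(2-u)^{\gamma^L}\big].$$

The coefficients have order $2^{-n}n^{\gamma^\ell-\gamma^L-1}$ for $\ell<L$, and order $2^{-n}n^{-\gamma^L-1}$ for $\ell=L$. This gives family (d).

For the next example we use the transfer theorem (Flajolet and Sedgewick, 2009, Theorems VI.1, VI.3 and VI.5) in the following form.

> Let $K$ be analytic in a disc of radius greater than $2$, slit along the real axis beyond $\pm2$. Suppose that $K=c_0+(c_1+o(1))(2-u)^a$ near $2$, with $c_1\ne0$ and $a\notin\{0,1,\dots\}$. Suppose also that $K=c_2+O(|u+2|^{a'})$ near $-2$, with $a'>a$. Then $[u^n]K\sim c_12^{a-n}n^{-a-1}/\Gamma(-a)$.

For $\phi=(3-\sqrt{2-u})/2$, we have $|\phi|\le3/2$ on $|u|\le2$. For $\ell\ge1$, we can write $\kappa^{(\ell)}=\Psi_\ell(\phi)$, where $\Psi_\ell$ is analytic in $|z|<2$ and $\Psi_\ell'(3/2)>0$. All these kernels thus have coefficients of order $2^{-n}n^{-3/2}$. Since $[u^n]\kappa^{(0)}=n[u^n]\kappa^{(L)}$, the profile is $(1,0,\dots,0)$.

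### B.2 Very Light Tails: Family (e)

Take the laws of Section 6. Put $b_j=\alpha_{L-j}$, with $\alpha_\ell$ as in (e), so that $b_0=0$ and $b_L=1$. The *cost* of an ordered tree $T$ of height $L$ is $-\log\Pr[T]$. It is the sum of $-\log p_n$ over the offspring numbers $n$ in $T$.

Let $T_k$ have generation sizes $\lceil k^{b_j}\rceil$, with children distributed as evenly as possible. By (3), $w_k(k)\ge e^{-Ck}$. Hence $\lambda_k^{(L)}\ge e^{-J_k}$, where $J_k=\operatorname{cost}(T_k)+Ck$.

The sum $\sum_T\Pr[T]^{1/2}Z_L(T)$ is finite, since it is the derivative at $1$ of the $L$-th iterate of the entire function $\sum_n\sqrt{p_n}u^n$. Also, $Z_j\le Z_L$ and $w_k\le1$. So trees of cost above $4J_k$ contribute $O(e^{-2J_k})=o(\lambda_k^{(L)})$ to (4). It suffices to show that every tree with $Z_L\ge k$ and cost at most $4J_k$ has $Z_j\asymp k^{b_j}$.

For $q>1$, put $a=q/(q-1)$ and $\chi=q^L/(q^L-1)>1$. Then $ab_j-(a-1)b_{j-1}=\chi$ for every $j$, so $J_k=O(k^\chi)$. Since $-\log p_n\asymp n^a$, Jensen's inequality gives

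$$Z_j^a\le Ck^\chi Z_{j-1}^{a-1}.$$

Forward induction from $Z_0=1$ gives $Z_j\le Ck^{b_j}$. Backward induction from $Z_L\ge k$ gives $Z_j\ge ck^{b_j}$.

For $q=1$, we have $b_j=j/L$ and $J_k\le Ck\exp(k^{1/L})$. Every offspring number is then at most $2k^{1/L}$ for large $k$. Together with $Z_L\ge k$, this forces $Z_j\asymp k^{j/L}$.

### B.3 Two Lemmas for Heavy Tails

Fix a parity $e$, and put $Q_j(n)=\mathbb E[Z_j;\ Z_L\ge n,\ Z_L\equiv e \bmod 2]$.

**Lemma 5.** *Let $0\le\beta<1$ and $\alpha=2/(1+\beta)$. Suppose that for large $n$,*

$$\log(1/Q_0(n))=n^{\beta+o(1)},\qquad Q_0(2n)\le n^{-c}Q_0(n),\qquad Q_j(n)=n^{b_j+o(1)}Q_0(n).$$

*Then $\lambda_k^{(L-j)}/\lambda_k^{(L)}=k^{\alpha b_j+o(1)}$ along $k\equiv e$.*

*Proof.* All indices $n$ below have parity $e$. By (21), $w_k(n)$ increases up to an index $n_k\sim k^2/(d-1)$ and then decreases. Standard binomial estimates give $w_k(n)\asymp w_k(n_k)$ on $[n_k,2n_k]$, and

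$$cn^{-C}e^{-Ck^2/n}\le w_k(n)\le Ce^{-k^2/(2n)}\qquad(n\ge k).$$

Since $Q_j(2n_k)=o(Q_j(n_k))$, replacing $w_k(n)$ by $w_k(\min(n,n_k))$ changes (4) by a bounded factor. Summation by parts then gives

$$\lambda_k^{(L-j)}\asymp\sum_{k\le n\le n_k}\big(w_k(n)-w_k(n-2)\big)Q_j(n).$$

All terms are nonnegative, and the sum is at least $w_k(n)Q_0(n)$ for each $n$ in its range. Taking $n\asymp k^\alpha$ and using $\alpha\beta=2-\alpha$ gives the lower bound $\exp(-k^{2-\alpha+o(1)})$.

The terms with $n\le k^{\alpha-\varepsilon}$ total at most $C\exp(-k^{2-\alpha+\varepsilon}/2)$. Terms with $n\ge k^{\alpha+\varepsilon}$ are absent if $\beta=0$, and otherwise total at most $\exp(-k^{2-\alpha+\beta\varepsilon+o(1)})$. Both ranges are negligible. On the remaining range, $Q_j/Q_0=k^{\alpha b_j+O(\varepsilon)}$. ∎

The next lemma is a standard truncation bound; compare Proposition 7 of Denisov, Korshunov and Wachtel (2013).

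**Lemma 6.** *Let $H(y)=cy^\beta$ with $0<\beta<1$, or let $H(y)=\log^2y$. Let $S_M$ be a sum of $M$ independent copies of $Y\ge0$, where $\Pr[Y>y]\le e^{-H(y)}$ for large $y$. For each $\varepsilon\in(0,1)$, all large $x$ and all $M$,*

$$\Pr[S_M\ge(\mathbb EY+\varepsilon)M+x]\le(M+1)e^{-H((1-\varepsilon)x)}.$$

*Proof.* Put $y=(1-\varepsilon)x$ and $t=H(y)/x$. Since $H(z)/z$ eventually decreases to zero, $tz\le(1-\varepsilon)H(z)$ for $z_0\le z\le y$, where $z_0$ is a constant. The tail assumption then bounds $\mathbb E[Y^2e^{tY};Y\le y]$ uniformly. Hence

$$\mathbb E[e^{tY};Y\le y]\le1+t\,\mathbb EY+O(t^2)\le e^{t(\mathbb EY+\varepsilon)}.$$

By Markov's inequality, the probability is at most $M\Pr[Y>y]+e^{-tx}$. ∎

In the laws below, each $Z_i$ with $i\ge1$ takes both parities, so $|\phi_i(-1)|<1$. Combining this with the law of large numbers gives, for $1\le j<L$ and either parity,

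$$\Pr\big[Z_L\ge n,\ Z_L\equiv e\ \big|\ Z_j\ge(1+\varepsilon)n/m^{L-j}\big]\to\tfrac12. \tag{22}$$

### B.4 Lognormal Tails: Family (c) and the Endpoints $\alpha=2$

Let $\theta\in[0,2]$ and $T(x)=e^{-\log^2x}$. Choose $X$ with $\Pr[X\ge n]=T(n)$ for $n\ge n_0$. For large $n_0$, the remaining mass can be placed on $\{0,1,2\}$, with each value having positive probability, so that $m=e^{-\theta/4}$. Note that

$$T(an)=n^{-2\log a+o(1)}T(n).$$

We show that $Q_j(n)=n^{b_j+o(1)}T(n)$, where $b_0=0$ and $b_j=\max\{0,1-(L-j)\theta/2\}$ for $j\ge1$.

*Upper bound.* Say that a finite measure $\mu$ on the nonnegative integers has *order* $b$ if $\mu[n,\infty)\le n^{b+o(1)}T(n)$. One generation maps $\mu$ to $\sum_M\mu(M)\Pr[S_M\in\cdot\,]$, where $Y=X$. We split the tail of this measure at $n$ into three ranges, using Lemma 6 in the first two.

- The range $M\le\varepsilon n$ contributes at most $CT((1-3\varepsilon)n)$, because $\mu$ has a finite first moment.
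- The range $\varepsilon n<M\le(1-\varepsilon)n/(m+\varepsilon)$ contributes at most $n^{C_\varepsilon}T(n)^2$.
- The remaining range has $\mu$-measure at most $n^{b-\theta/2+O(\varepsilon)}T(n)$.

The new measure therefore has order $\max(0,b-\theta/2)$. In particular, the law of each $Z_j$ has order $0$, and $\mathbb E[Z_j;Z_j\in\cdot\,]$ has order $1$. Applying $L-j$ further generations gives the upper bound.

*Lower bound.* Since $p_n$ is eventually decreasing,

$$Q_j(n)\ge Q_0(n)\ge p_1^{L-1}\Pr[X\ge n,\ X\equiv e]\ge cT(n).$$

Also, $Q_L(n)\ge nQ_0(n)$. For $1\le j<L$, combine (22) with $\Pr[Z_j\ge x]\ge p_1^{j-1}\Pr[X\ge x]$. This gives

$$Q_j(n)\ge cn\,T\big((1+\varepsilon)n/m^{L-j}\big)=n^{1-(L-j)\theta/2-O(\varepsilon)}T(n).$$

Lemma 5 with $\beta=0$ now gives $\alpha_\ell=\max(2-\theta\ell,0)$. The values $\theta=0$ and $\theta=2$ give the endpoints of (a) and (b).

### B.5 Weibull Tails: Families (a) and (b) for $1<\alpha<2$

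Let $\beta=2/\alpha-1\in(0,1)$.

**Family (a).** Take $\Pr[X>n]=e^{-n^\beta}$. Then $X\ge1$, $m>1$, and $Z_j$ is nondecreasing in $j$. For this Weibull tail, Theorem 3 of Denisov, Korshunov and Wachtel (2013) states that $\Pr[Z_j>m^jx]$ lies between $(1+o(1))\Pr[X>(m+\varepsilon)x]$ and $(1+o(1))\Pr[X>(m-\varepsilon)x]$, for every $j\ge1$ and $\varepsilon>0$. Thus

$$\log\Pr[Z_j>n]\sim-c_jn^\beta,\qquad c_j=m^{-(j-1)\beta}.$$

By (22) with $j=1$, we also have $\log Q_0(n)\sim-c_Ln^\beta$.

Apply Lemma 6 to $Y=Z_{L-1}$, with a constant $c\in(c_L,c_{L-1})$. For small fixed $\varepsilon$, it gives $\Pr[Z_1\le\varepsilon n,\ Z_L\ge n]=o(Q_0(n))$. Hence, for $j\ge1$ and large $n$,

$$\tfrac\varepsilon2\,nQ_0(n)\le Q_j(n)\le2nQ_0(n)+\mathbb E[Z_L;Z_L>2n]\le3nQ_0(n).$$

Lemma 5 gives the profile $(\alpha,\dots,\alpha)$.

**Family (b).** Take $p_n=\eta e^{-n^\beta}$ for $n\ge1$, with $\eta$ so small that $m<1/4$, and put the remaining mass at $0$. Let $t=n^{\beta-1}$.

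For $1\le i\le n$, we have $p_ie^{ti}\le\eta$. For $i\le n/2$, we have $ti\le2^{\beta-1}i^\beta$. By dominated convergence, for large $n$,

$$\mathbb E[e^{tX};X\le n/2]\le1+t(m+o(1))\le e^{t/4}.$$

If $M$ copies of $X$ sum to $n$, then all but a largest one are at most $n/2$. For $M\le2n$, this gives

$$\Pr[S_M=n]\le M\eta e^{-tn}e^{tM/4}\le Mp_ne^{M^\beta/2}.$$

Since $\sum_{M>2n}Mp_M=o(p_n)$, we obtain $\sum_MMp_M\Pr[S_M=n]\le Cp_n$. After enlarging $C$, this holds for all $n\ge0$. With $E(u)=u\phi'(u)$, it says that $E\circ\phi\preceq C\phi$.

Because $p_0>0$, it follows that $\phi\circ\phi\preceq C\phi$. Hence $\phi_j\preceq C\phi$ and $u\phi_j'\preceq CE$ for $1\le j\le L$. By (2), for $1\le\ell<L$,

$$\kappa^{(\ell)}\preceq C\,E\circ\phi\circ\phi_{\ell-1}\preceq C\phi_\ell\preceq C\phi.$$

Also, $\phi_L\succeq p_1^{L-1}\phi$. Therefore $Q_j(n)\asymp\Pr[X\ge n,\ X\equiv e]$ for $j<L$, and $Q_L(n)\asymp nQ_0(n)$. Lemma 5 gives the profile $(\alpha,0,\dots,0)$. This completes the proof of Theorem 1. ∎

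## C Proof of Theorem 2

For standard Gaussians $x,y$ with correlation $u$, the arcsine formula (Williams, 1996) gives $\mathbb E[\operatorname{erf}(x/\sqrt2)\operatorname{erf}(y/\sqrt2)]=\frac2\pi\arcsin\frac u2$. Hence

$$\phi(u)=\tfrac12+\tfrac3\pi\arcsin\tfrac u2,\qquad\phi(1)=1,\quad\phi(2)=2,\quad\phi(-2)=-1.$$

This function is analytic in the plane slit along the real axis beyond $\pm2$. Since $p_0,p_1>0$, it maps every point of $|u|\le2$ other than $2$ into the open disc. Near $2$,

$$2-\phi(u)\sim\tfrac3\pi(2-u)^{1/2},\qquad\phi'(u)\sim\tfrac3{2\pi}(2-u)^{-1/2}.$$

A small slit neighbourhood of $2$ is thus mapped into a sector that avoids the slit. By compactness, all the kernels (1) are analytic in a slit disc of radius greater than $2$.

Iterating the expansion at $2$ gives

$$2-\kappa^{(L)}\sim C_L(2-u)^{2^{-L}},\qquad\kappa^{(\ell)}\sim C_\ell(2-u)^{2^{-L}-2^{-\ell}}\quad(\ell<L),$$

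with positive constants. Near $-2$, each kernel with $\ell\ge1$ equals a constant plus $O(|u+2|^{1/2})$. Since $2^{-L}<1/2$, the transfer theorem of Section B.1 applies. It gives

$$[u^n]\kappa^{(L)}\asymp2^{-n}n^{-1-2^{-L}},\qquad[u^n]\kappa^{(\ell)}\asymp n^{2^{-\ell}}[u^n]\kappa^{(L)}\quad(1\le\ell<L).$$

For $\ell=0$, the ratio of coefficients is exactly $n$. Lemma 4 completes the proof. ∎
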